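# Objective Bayesian selection of arbitrary graphs in walk-summable Gaussian models

Claude

*Autonomous unpublished manuscript*

## Summary

We extend the default model-selection procedure of Carvalho & Scott (2009) to all graphs, for precision matrices that are walk-summable. First, with one training observation, the implied fractional prior has a closed-form normalizing constant on every graph, and the Bayes factors are information consistent. Second, and mainly, we prove that a uniform prior on the edge-inclusion probability corrects for multiplicity even when variables and true edges far outnumber observations. Suppose that the true model is walk-summable with bounded absolute walk-sums at each node, and that its $k$ nonzero partial correlations are at least $\kappa$ in absolute value. With $p$ variables and $n$ observations, if $n\kappa^2$ exceeds a constant times $\log^2(np)/\log n$, the posterior expected number of wrongly included or omitted edges is $O_P\{(k+1)/\log n\}$. This sample size is optimal up to a constant when $\log p$ and $\log n$ are comparable. The procedure has no tuning parameter and no cap on graph size.

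*Some key words:* Fractional Bayes factor; Gaussian graphical model; Multiplicity correction; Nondecomposable graph; Total positivity; Walk-summability.

## 1. Bayesian graphical models without decomposability

### 1·1. Introduction

Carvalho & Scott (2009) proposed selecting a Gaussian graphical model with two default ingredients. A fractional Bayes factor (O'Hagan, 1995) spends one observation's worth of likelihood on training an improper prior. A uniform prior on the edge-inclusion probability then accounts for the number of edges being tested.

Two difficulties remain. The first is that the graphs must be decomposable, which excludes even a square lattice. On other graphs the conjugate $G$-Wishart prior has a normalizing constant whose known exact representations are complicated (Uhler et al., 2018). It is usually approximated (Atay-Kayis & Massam, 2005; Mohammadi et al., 2023), or avoided by giving up conjugacy (Wang, 2015; Gehrmann & Tjelmeland, 2026) or the Gaussian likelihood (Leppä-aho et al., 2017; Raha et al., 2026).

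The second difficulty is deeper. The evidence of Carvalho & Scott for multiplicity correction came from simulations in which noise nodes were added to a small fixed graph. Later consistency theorems for decomposable graphs (Lee & Cao, 2021; Niu et al., 2021) use stronger, tuned penalties and assume fewer true edges than observations. Yet a connected graph has at least $p-1$ edges, so that assumption excludes every connected graph when $p>n$.

We address both difficulties for walk-summable models (Malioutov et al., 2006). This class allows every graph and every pattern of signs, and contains all forest, diagonally dominant and totally positive Gaussian models. Section 2 constructs the fractional Bayes factor from an integral of Sabot et al. (2017). Section 3 states our main result, Theorem 3, and §4 proves it.

### 1·2. Notation and walk-summable precision matrices

Let $X$ be an $n\times p$ matrix with independent $N(0,\Omega^{-1})$ rows, where $n,p\ge2$, and put $S=X'X/n$. A graph $G$ on $\{1,\ldots,p\}$ has edge set $E$, and $m=p(p-1)/2$. We write $|\Omega|$ for a determinant and $\prec,\preceq$ for the Loewner order.

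The comparison matrix $\bar\Omega$ has entries $\bar\Omega_{ii}=\Omega_{ii}$ and $\bar\Omega_{ij}=-|\Omega_{ij}|$ for $i\ne j$. A symmetric matrix $\Omega$ is walk-summable if $\bar\Omega\succ0$. Let $W(G)$ be the set of such matrices whose off-diagonal entries vanish outside $E$, equipped with Lebesgue measure on the free entries.

We use three standard facts. First, $x'\Omega x\ge y'\bar\Omega y$ when $y_i=|x_i|$. Applying this to $\Omega$ and to $2\,\mathrm{diag}(\Omega)-\Omega$ gives
$$0\prec\Omega\prec2\,\mathrm{diag}(\Omega),\qquad \Omega\in W(G).\tag{1}$$
Second, $W(G)$ is a convex cone, because $y'\bar\Omega y$ is concave in $\Omega$ for $y\ge0$. Third, the Neumann series shows that $|(\Omega^{-1})_{ij}|\le(\bar\Omega^{-1})_{ij}$.

The totally positive models are those with $\Omega=\bar\Omega$. The totally positive version of our procedure intersects each $W(G)$ with this set.

## 2. Fractional Bayes factors for arbitrary graphs

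### 2·1. The implied fractional prior

In terms of $\Omega$, the noninformative prior of Carvalho & Scott has density $|\Omega|^{-1}$ (Roverato, 2000). We use
$$p_N(\Omega\mid G)=|\Omega|^{-1/2}|\bar\Omega|^{-1/2},\qquad\Omega\in W(G).$$
This is again $|\Omega|^{-1}$ for totally positive models. On a forest, $\bar\Omega$ arises from $\Omega$ by changing the signs of some variables, so walk-summability is no restriction and the two priors coincide.

With $g=1/n$, the fractional marginal likelihood is
$$Q(G)=\frac{\int p(X\mid\Omega)\,p_N(\Omega\mid G)\,d\Omega}{\int p(X\mid\Omega)^g\,p_N(\Omega\mid G)\,d\Omega}.$$
The Bayes factors $Q(G_1)/Q(G_2)$ are unchanged by rescaling columns of $X$, since the Jacobians cancel. The implied fractional prior is proportional to $|\bar\Omega|^{-1/2}\exp\{-\mathrm{tr}(\Omega S)/2\}$. To normalize it we need Theorem 1 of Sabot et al. (2017), which arose in the study of reinforced random walks.

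**PROPOSITION 1 (Sabot et al., 2017).** *Let $P$ be symmetric, with zero diagonal and nonnegative entries, and let $\theta_1,\ldots,\theta_p>0$. Then*
$$\int_{\mathrm{diag}(x)\succ P}\frac{\exp(-\sum_i\theta_ix_i/2)}{|\mathrm{diag}(x)-P|^{1/2}}\,dx=\prod_i\Big(\frac{2\pi}{\theta_i}\Big)^{1/2}\exp\Big\{-\sum_{i<j}P_{ij}(\theta_i\theta_j)^{1/2}\Big\}.$$

**THEOREM 1.** *Let $G$ be any graph, and let $D$ be symmetric with $D_{ii}>0$ and with $D_{ij}^2<D_{ii}D_{jj}$ on $E$. Put $\lambda_{ij}(D)=(D_{ii}D_{jj}-D_{ij}^2)/\{2(D_{ii}D_{jj})^{1/2}\}$. Then*
$$\int_{W(G)}|\bar\Omega|^{-1/2}e^{-\mathrm{tr}(\Omega D)/2}\,d\Omega=\prod_i\Big(\frac{2\pi}{D_{ii}}\Big)^{1/2}\prod_{e\in E}\lambda_e(D)^{-1}.\tag{2}$$
*Under the normalized law, the entries indexed by $E$ are independent, with densities*
$$\lambda_{ij}(D)\exp\{-(D_{ii}D_{jj})^{1/2}|\omega|-D_{ij}\omega\}.\tag{3}$$
*If no two columns of $X$ are linearly dependent, which holds almost surely, then $Q(G)$ is finite and*
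$$Q(G)=c(X)\prod_{e\in E}\lambda_e(S)\int_{W(G)}p(X\mid\Omega)\,|\Omega|^{-1/2}|\bar\Omega|^{-1/2}\,d\Omega,\tag{4}$$
*where $c(X)$ does not depend on $G$. The same statements hold for the totally positive version, with $\omega\le0$ and $\lambda_{ij}(D)=(D_{ii}D_{jj})^{1/2}-D_{ij}$.*

*Proof.* Integrate out the diagonal by Proposition 1, with $P_{ij}=|\Omega_{ij}|$ and $\theta_i=D_{ii}$. What remains is the product of the kernels in (3), which gives (2) and (4).

For finiteness, let $r<1$ be the largest absolute sample correlation and let $y_i=S_{ii}^{1/2}$. From $y'\bar\Omega y>0$ we obtain $\mathrm{tr}(\Omega S)\ge(1-r)\sum_i\Omega_{ii}S_{ii}$. By Hadamard's inequality the likelihood is therefore bounded on $W(G)$. Finally, $Q(G)$ is the mean of $p(X\mid\Omega)^{1-g}$ under the fractional prior. □

The integral in (4) is not in closed form. However, the joint posterior density of $(G,\Omega)$ is explicit up to a single constant, so Metropolis–Hastings moves between graphs involve no unknown normalizing constants.

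Theorem 1 is a short consequence of Proposition 1. Sabot et al. themselves integrate over independent gamma weights to normalize the mixing measure of the edge-reinforced random walk. The observation here is that their exponent $-1/2$ is the one produced by $g=1/n$.

### 2·2. Choice of $g$

On a forest, the normalizing integral of the hyper-inverse Wishart law with $b=gn$ degrees of freedom is proportional to
$$\prod_{(i,j)\in E}(D_{ii}D_{jj}-D_{ij}^2)^{-(b+1)/2}\prod_iD_{ii}^{b\{\deg(i)-1\}/2}.\tag{5}$$
Equation (2) realizes this formula on every graph when $b=1$. No larger training size permits this.

**PROPOSITION 2.** *If $(b-1)|E|>bp$, then (5), as a function of $D\succ0$, is not the Laplace transform of any positive measure on positive semidefinite matrices.*

*Proof.* At $D=I+t11'$ such a transform is nonincreasing in $t$, whereas (5) grows like $t^{\{(b-1)|E|-bp\}/2}$. □

### 2·3. Information consistency

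Theorem 2 of Carvalho & Scott shows that their Bayes factor against the empty graph diverges with the likelihood ratio, for fixed $n$. The analogous property holds here for every pair of graphs. Let $\hat L(G)=\sup_{W(G)}p(X\mid\Omega)$.

**THEOREM 2.** *There is $c>0$, depending only on $n$ and $p$, such that*
$$c\,\hat L(G)^{1-g}\le Q(G)\le\hat L(G)^{1-g}$$
*for every $G$ and every $X$ with no two columns linearly dependent. Hence, for fixed $n$ and $p$, $Q(G_1)/Q(G_2)\to\infty$ if and only if $\hat L(G_1)/\hat L(G_2)\to\infty$.*

*Proof.* The upper bound is immediate. In this proof, constants depend only on $n$ and $p$. Rescale so that $S_{ii}=1$. For $e=(i,j)$, let $\sigma_e=\pm1$ be a sign of $S_e$, and let $b_e$ have entries $1$ and $-\sigma_e$ in positions $i$ and $j$ and zeros elsewhere. Put $M=I+\sum_{e\in E}b_eb_e'/(1-|S_e|)$.

Every $\Omega\in W(G)$ is a sum of matrices $vv'$, each $v$ supported on a node or an edge. Indeed, scaling rows and columns by the positive vector $\bar\Omega^{-1}1$ makes $\Omega$ diagonally dominant. Diagonalizing the relevant block of $S$ gives $vv'\preceq(v'Sv)M$, so $\Omega\preceq\mathrm{tr}(\Omega S)M$. Along any ray the likelihood is largest where $\mathrm{tr}(\Omega S)=p$. Thus $\hat L(G)\le C|M|^{n/2}$.

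It suffices to show that $\Omega\succeq cM$ and $\mathrm{tr}(\Omega S)\le C$ with fractional prior probability at least $c$. By (3), with probability at least $9^{-|E|}$,
$$1\le-\sigma_e\Omega_e(1-|S_e|)\le2\qquad(e\in E).$$
Given the off-diagonal entries, $1'\bar\Omega1\sim\chi^2_p$, by Proposition 1 with equal $\theta_i$. Also $1/(\bar\Omega^{-1})_{ii}\sim\chi^2_1$, by conditioning on all entries except $\Omega_{ii}$. With conditional probability at least $1/2$, therefore, $1'\bar\Omega1$ and all entries of $\bar\Omega^{-1}$ are at most $C$. On these events,
$$\mathrm{tr}(\Omega S)=1'\bar\Omega1+2\sum_e|\Omega_e|(1-|S_e|)\le C.$$

The Schur complement of $\bar\Omega$ on an edge $(i,j)$ has diagonal $(x,y)$, say, and off-diagonal entry $-w$. Here $w\ge|\Omega_{ij}|$ and $x+y-2w\le1'\bar\Omega1$, so
$$|\Omega_{ij}|\{(\bar\Omega^{-1})_{ii}+(\bar\Omega^{-1})_{jj}-2(\bar\Omega^{-1})_{ij}\}\le\frac{w(x+y-2w)}{xy-w^2}\le(\bar\Omega^{-1})_{ij}\,1'\bar\Omega1\le C.$$
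With $N=I+\sum_e|\Omega_e|b_eb_e'$, this gives $\mathrm{tr}(\bar N\bar\Omega^{-1})\le C$, and hence $\bar\Omega\succeq c\bar N$ for some $c\le1$. Since $\bar\Omega-c\bar N$ is the comparison matrix of $\Omega-cN$, we conclude that $\Omega\succeq cN\succeq cM$. □

## 3. Multiplicity correction over all graphs

### 3·1. The main result

A uniform prior on the edge-inclusion probability gives
$$p(G)=\frac1{m+1}\binom m{|E|}^{-1},\qquad p(G\mid X)\propto p(G)Q(G).\tag{6}$$
This is the multiplicity-correction prior of Carvalho & Scott, now on all $2^m$ graphs; see also Scott & Berger (2010). It gives the complete graph as much mass as the empty one.

Let the true precision matrix be $\Omega_0=\Sigma_0^{-1}$, with graph $G_0$, edge set $E_0$ and $k=|E_0|$. By scale invariance we may take $\Omega_0$ to have unit diagonal, so that its off-diagonal entries are minus the partial correlations. For $B\ge1$ and $0<\kappa\le1$, assume that
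$$\bar\Omega_0\succ0,\qquad\max_i(\bar\Omega_0^{-1})_{ii}\le B,\qquad|(\Omega_0)_e|\ge\kappa\quad(e\in E_0).\tag{7}$$

The quantity $(\bar\Omega_0^{-1})_{ii}$ is the absolute walk-sum at node $i$: the sum, over closed walks from $i$, of products of absolute partial correlations. The bound holds, for example, if the absolute partial correlations at each node sum to at most $1-1/B$. Under total positivity it just bounds the variance inflation factors, and allows the condition number of $\Sigma_0$ to diverge.

**THEOREM 3.** *For each $B\ge1$ there are constants $C_0$ and $C$ with the following property. Suppose that (7) holds and that*
$$n\kappa^2\ge C_0\,\frac{\log^2(np)}{\log n}.\tag{8}$$
*Then for every $\tau\ge1$, with probability at least $1-1/\tau-1/n$,*
$$\sum_G|E\,\triangle\,E_0|\;p(G\mid X)\le\frac{C\tau(k+1)}{\log n}.\tag{9}$$
*If $\Omega_0$ is totally positive, the same holds for the totally positive version of the procedure.*

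Suppose that we report the edges with inclusion probability above $1/2$. Each error contributes at least $1/2$ to the left side of (9). Under (7) and (8), with $B$ fixed and $k\ge1$, the proportions of false discoveries and of missed edges therefore both tend to zero in probability as $n\to\infty$.

If in addition $k=o(\log n)$, then $p(G_0\mid X)\to1$ in probability. In particular, a fixed walk-summable model is recovered exactly amid noise nodes whenever $\log p=o\{(n\log n)^{1/2}\}$.

For a large connected example, take the Gaussian free field on a box in $\mathbb Z^3$ with zero boundary values. It has about $3p$ edges, is not decomposable, and satisfies (7) with $\kappa=1/6$ and $B=2$. A sample of order $\log^2p$ then suffices.

### 3·2. Sharpness

When $\log p\asymp\log n$, condition (8) asks that $n\kappa^2$ exceed a multiple of $\log p$. No method can do with less. The following is a standard argument; compare Wang et al. (2010).

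**PROPOSITION 3.** *Let $p$ be even and sufficiently large, $\kappa\le1/2$ and $n\kappa^2\le(\log p)/2$. For any estimator $\hat E$ there is a model satisfying (7), with $B=4/3$ and $k=p/2$, under which $|\hat E\,\triangle\,E_0|>k/4$ with probability at least $1/2$.*

*Proof.* Choose $E_0$ uniformly among the perfect matchings, of which there are at least $(p/e)^{p/2}$. Give matched variables correlation $\kappa$. Comparison with the independence model bounds the mutual information by $-(np/4)\log(1-\kappa^2)\le np\kappa^2/3$.

Two matchings within distance $p/8$ of the same edge set share all but at most $p/8$ of their edges. Hence at most $2^{p/2}p^{p/8}$ matchings lie within that distance. Fano's inequality, in the form of Duchi & Wainwright (2013), bounds the success probability by
$$\frac{np\kappa^2/3+\log2}{(3p/8)\log p-p}\le\frac49+o(1).\qquad\square$$

Nor can (9) be replaced by $p(G_0\mid X)\to1$ for all $k$. If $G_0$ is a matching with $k<m$, adding any edge leaves a forest. The formula of Carvalho & Scott then gives a Bayes factor of at least $\pi^{1/2}\Gamma\{(n+1)/2\}/\{n\Gamma(n/2)\}\ge cn^{-1/2}$ for the larger graph. These graphs have total prior mass $(k+1)p(G_0)$, so $p(G_0\mid X)\le Cn^{1/2}/(k+1)$ whatever the data.

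### 3·3. Remarks

Frequentist neighbourhood methods achieve exact recovery with sample sizes logarithmic in $p$ (Misra et al., 2020), and for walk-summable models they can do so in polynomial time (Kelner et al., 2020). Theorem 3 concerns a different object: the joint posterior under the full likelihood and an untuned prior. We know of no earlier selection theorem for such a posterior over all undirected graphs with $k$ much larger than $n$.

The usual route, through contraction in Frobenius norm and a Laplace approximation (Banerjee & Ghosal, 2015), is unavailable because the total estimation error diverges. Moreover, (6) leaves no spare power of $p$ with which to absorb a union bound. Its penalty for false edges only cancels the number of ways to choose them.

Our proof therefore integrates out the true parameters with the false ones held fixed, losing only a constant factor per parameter. What remains is a likelihood ratio with mean one. Each false edge then pays for the small volume available to its coefficient.

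## 4. Proof of the main result

### 4·1. Reduction to a single Bayes factor

From now on, $C$, $c$, $C_1$ and $C_2$ are positive constants depending only on $B$. The constant $C_0$ is chosen last. Put
$$L=\log(np),\qquad\epsilon=(L/n)^{1/2},\qquad\eta=\epsilon^2/\kappa^2.$$
For $C_0\ge1$, condition (8) implies
$$\eta\le1/C_0,\qquad\eta L\le(\log n)/C_0,\qquad\epsilon\le(n^{-1}\log n)^{1/4},\qquad n\ge C_0\log n.\tag{10}$$
Thus we may assume that $n$ is large and $\eta$ small. By §1·2, $\Sigma_0\succeq I/2$ and $(\Sigma_0)_{ii}\le B$. Since $I-\Omega_0$ has operator norm below one, every degree in $G_0$ is at most $\kappa^{-2}$.

Let $Z=S-\Sigma_0$, and let $V_0$ be the set of nonisolated nodes of $G_0$. Form $\tilde S$ by rescaling the columns of $X$ outside $V_0$ so that their diagonal entries in $\tilde S$ equal one. Let $\mathcal E$ be the event
$$\max_{i,j}|(\tilde S-\Sigma_0)_{ij}|\le C\epsilon,\qquad\sum_{i\in V_0}Z_{ii}^2+\sum_{e\in E_0}Z_e^2\le C\tau k/n.$$
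Bernstein's inequality gives $\max|Z_{ij}|\le C\epsilon$, and hence the first condition, with probability at least $1-1/n$. The second sum has at most $3k$ terms, each with mean at most $2B^2/n$. By Markov's inequality we may choose $C$ so that $\mathrm{pr}(\mathcal E^c)\le1/n+1/(2\tau)$.

Fix $G\ne G_0$, with $s=|E\setminus E_0|$ spurious edges and $u=|E_0\setminus E|$ omitted ones, and put $d=\tau k+s$. We shall prove that
$$\mathbb E\Big\{\frac{Q(G)}{Q(G_0)}\,1_{\mathcal E}\Big\}\le e^{Cd+Cs\eta L}\,\epsilon^s\,(np)^{-3u}.\tag{11}$$

Let $A$ be the set of endpoints of $E\cup E_0$, and $a=|A|\le2d$. Nodes outside $A$ contribute identical factors to $Q(G)$ and $Q(G_0)$. In proving (11), we restrict all matrices and likelihoods to $A$.

The norms of the columns outside $V_0$ are independent of each other and of $\tilde S$, whereas $\mathcal E$ and the Bayes factor are functions of $\tilde S$. For each of the at most $2s$ nodes of $A\setminus V_0$, Chebyshev's inequality gives $\mathrm{pr}(|Z_{ii}|\le2n^{-1/2})\ge1/2$. We may impose these events at the cost of a factor $4^s$. It therefore suffices to prove (11) with $\mathcal E$ replaced by
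$$\mathcal E_G:\qquad\max_{i,j\in A}|Z_{ij}|\le C\epsilon,\qquad\sum_{i\in A}Z_{ii}^2+\sum_{e\in E_0}Z_e^2\le Cd/n.\tag{12}$$

Write $K(\Omega)=\mathrm{tr}(\Omega\Sigma_0)-\log|\Omega\Sigma_0|-a$ and $\Delta=\Omega-\Omega_0$. The likelihood ratio against $\Omega_0$ is
$$\Lambda(\Omega)=\exp[-n\{K(\Omega)+\mathrm{tr}(\Delta Z)\}/2].$$
On $\mathcal E_G$ we have $S_{ii}\le2B$ and $c\le\lambda_e(S)\le C$. Equation (4) then gives
$$\frac{Q(G)}{Q(G_0)}\le e^{Cd}\frac{J(G)}{J(G_0)},\qquad J(G)=\int_{W(G)}\Lambda(\Omega)|\Omega|^{-1/2}|\bar\Omega|^{-1/2}\,d\Omega.\tag{13}$$

### 4·2. Three lemmas

The following lemmas are proved in the Appendix. The first shows that the true model costs no more than its usual Ockham factor, up to a constant per parameter. The second removes the singularity of the prior at the boundary of $W(G)$.

**LEMMA 1.** *If $S_{ii}\le2B$ for all $i\in A$, then $J(G_0)\ge(Cn^{1/2})^{-(a+k)}$.*

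**LEMMA 2.** *Under the same condition,*
$$J(G)\le C^a\int_{W(G)}\Lambda(\Omega)|\Omega|^{-1/2}|\bar\Omega+I/n|^{-1/2}\,d\Omega.$$

The third rests on a curvature bound. By (1), the second derivative of $K$ at a walk-summable $\Omega$, in a symmetric direction $Y$, satisfies
$$\mathrm{tr}(\Omega^{-1}Y\Omega^{-1}Y)\ge\frac14\sum_{i,j}\frac{Y_{ij}^2}{\Omega_{ii}\Omega_{jj}}.\tag{14}$$
Call an entry *true* if it is diagonal or belongs to $E_0$. Let $H(\Omega)=\{i:\Omega_{ii}>8\}$, and say that an entry touches a set of nodes if one of its indices lies in that set.

**LEMMA 3.** *Let $\Omega\in W(G)$, $K=K(\Omega)$ and $H=H(\Omega)$. Then*

(i) *$8|H|\le\sum_{i\in H}\Omega_{ii}\le8K$ and $\sum_{i,j\notin H}\Delta_{ij}^2\le CK$;*

(ii) *the absolute values of any $q$ entries of $\Delta$ sum to at most $C\{(qK)^{1/2}+K\}$;*

(iii) *$u\le CK/\kappa^2$, and the absolute values of the true entries of $\Delta$ touching $H$ sum to at most $CK/\kappa$;*

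(iv) *$-\log|\Omega|-\log|\bar\Omega+I/n|\le Ca+CK\log^3n$.*

### 4·3. The expected Bayes factor

Lemma 3(iii) gives $uL\le C\eta nK(\Omega)$ throughout $W(G)$. Together with Lemmas 2 and 3(iv), this shows that, on $\mathcal E_G$,
$$(np)^{4u}J(G)\le e^{Cd}\int_{W(G)}\Lambda(\Omega)e^{\gamma nK(\Omega)}\,d\Omega,\qquad\gamma=C\Big(\eta+\frac{\log^3n}n\Big)\le\frac18.\tag{15}$$

Put $\rho=(d+sL)/n$. Split $\mathrm{tr}(\Delta Z)$ into true entries not touching $H(\Omega)$, true entries touching it, and spurious entries. Using (12) and parts (i), (iii) and (ii) of Lemma 3 respectively,
$$|\mathrm{tr}(\Delta Z)|\le C(dK/n)^{1/2}+C\epsilon K/\kappa+C\epsilon\{(sK)^{1/2}+K\}\le C(\rho K)^{1/2}+C\eta^{1/2}K.$$
Hence there is $C_1$ such that, on $\mathcal E_G$, $\Lambda(\Omega)\le e^{-nK/4}$ whenever $K>C_1\rho$. We divide the integral in (15) at this level.

*The outer region, $K>C_1\rho$.* The cone $W(G)$ has $a+k-u+s\le3d$ free entries. By Lemma 3(ii), the $\ell_1$-norm of $\Delta$ over these entries satisfies
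$$\|\Delta\|_1\le C\{(dK)^{1/2}+K\}\le Cn^{-1/2}(d+nK).$$
The integrand is thus at most $e^{-nK/8}\le\exp(d-cn^{1/2}\|\Delta\|_1)$. Since $n^{-1/2}\le\epsilon$, this region contributes at most
$$e^{Cd}\epsilon^sn^{-(a+k-u)/2}.\tag{16}$$

*The inner region, $K\le C_1\rho$.* Here $\gamma nK\le Cd+Cs\eta L$, because $L\log^3n/n\le C$ by (10). It remains to integrate $\mathbb E\{\Lambda(\Omega)1_{\mathcal E_G}\}$. Partition the region according to $H=H(\Omega)$, which takes at most $2^a$ values.

For fixed $H$, let $\theta$ collect the true free entries not touching $H$. Let $w$ collect the other free entries, namely the $s$ spurious ones and, say, $h$ true ones. Thus $\theta$ has dimension $a+k-u-h$. For fixed $w$ consider the bounded convex set
$$\mathcal C_w=\{\theta:\ \Omega(\theta,w)\in W(G),\ \Omega_{ii}\le8\text{ for }i\notin H\}.$$
If it is nonempty, $K$ attains its minimum over the closure at some $\theta_w$. The matrix $\Omega_w=\Omega(\theta_w,w)$ is positive definite, since $K$ diverges at singular matrices. By (14) and the first-order condition for a constrained minimum,
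$$K\{\Omega(\theta,w)\}\ge K(\Omega_w)+c\|\theta-\theta_w\|^2\qquad(\theta\in\mathcal C_w).$$

The two matrices differ only in true entries. The second bound in (12) therefore gives, on $\mathcal E_G$,
$$\Lambda\{\Omega(\theta,w)\}\le\Lambda(\Omega_w)\exp(Cd-cn\|\theta-\theta_w\|^2).$$
Crucially, $\Omega_w$ does not depend on the data, so $\mathbb E\Lambda(\Omega_w)=1$. Consequently, for every $w$,
$$\int_{\mathcal C_w}\mathbb E[\Lambda\{\Omega(\theta,w)\}1_{\mathcal E_G}]\,d\theta\le e^{Cd}n^{-(a+k-u-h)/2}.\tag{17}$$

We next bound the volume of the values of $w$ that occur in the inner region. An $\ell_1$-ball of radius $r$ in $\mathbb R^q$ has volume $(2r)^q/q!\le t^qe^{2r/t}$ for every $t>0$.

By Lemma 3(ii), the spurious entries lie in such a ball with radius $C\{(s\rho)^{1/2}+\rho\}\le C\epsilon d$. Taking $t=\epsilon$ bounds their volume by $\epsilon^se^{Cd}$.

By Lemma 3(iii), the other $h$ entries lie in a ball of radius $C\rho/\kappa$. Since
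$$n^{1/2}\rho/\kappa\le d+s(\eta L)^{1/2}\le2d+s\eta L,$$
taking $t=n^{-1/2}$ bounds their volume by $n^{-h/2}e^{Cd+Cs\eta L}$.

Multiply these volumes by (17), sum over $H$ and add (16). From (15),
$$\mathbb E\{J(G)1_{\mathcal E_G}\}\le e^{Cd+Cs\eta L}\epsilon^sn^{-(a+k-u)/2}(np)^{-4u}.$$
Lemma 1 and (13) now give (11).

### 4·4. Summation over graphs

Let $k'=k-u+s$. The graphs with given $(s,u)$ have total prior mass, relative to $p(G_0)$, equal to
$$\binom ku\binom{m-k}s\binom mk\Big/\binom m{k'}=\binom{k'}s\binom{m-k'}u\le2^{k+s}p^{2u}.$$
The equality follows by counting pairs of edge sets in two ways. No power of $p$ is attached to $s$; this is the multiplicity correction.

Since $p(G\mid X)\le p(G)Q(G)/\{p(G_0)Q(G_0)\}$, relations (10) and (11) bound the expected posterior mass of these graphs on $\mathcal E$ by
$$e^{C_2\tau k}\{Cn^{C/C_0}(n^{-1}\log n)^{1/4}\}^sn^{-u}\le e^{C_2\tau k}n^{-(s+u)/5},$$
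provided that $C_0$ is large enough.

Put $T=10C_2\tau k/\log n$. For $l=s+u>T$ the last expression is at most $n^{-l/10}$, and so
$$\mathbb E\Big\{1_{\mathcal E}\sum_{|E\triangle E_0|>T}|E\,\triangle\,E_0|\,p(G\mid X)\Big\}\le\sum_{l\ge1}l(l+1)n^{-l/10}\le Cn^{-1/10}.$$
By Markov's inequality, outside $\mathcal E^c$ and a further event of probability at most $1/(2\tau)$, the left side of (9) is at most $T+2C\tau n^{-1/10}$. This proves (9).

In the totally positive version, the sets $\mathcal C_w$ remain convex and $c\le\lambda_e(S)\le C$ still holds. The proof of Lemma 1 uses only matrices with the signs of $\Omega_0$, and that of Lemma 2 varies only the diagonal. The argument therefore applies unchanged. □

## Appendix

*Proof of Lemma 1.* Put $\nu=(n-1)/2$ and
$$f(\Omega)=|\Omega|^\nu|\bar\Omega|^\nu\exp\{-n\,\mathrm{tr}(\Omega S+\bar\Omega\bar\Omega_0^{-1})/2\}$$
on $W(G_0)$, with $f=0$ elsewhere. Multiply the integrand of $J(G_0)$ by
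$$\exp[-n\{\mathrm{tr}(\bar\Omega\bar\Omega_0^{-1})-\log|\bar\Omega\bar\Omega_0^{-1}|-a\}/2]\le1.$$
Since $|\Omega_0|,|\bar\Omega_0|\le1$, this gives $J(G_0)\ge\int f/f(\Omega_0)$.

Write $x$ for the diagonal and $y$ for the edge entries, with true values $x_0$ and $y_0$. Restrict $y$ to the box $\|y-y_0\|_\infty<n^{-1/2}\le\kappa$. There the signs are fixed, so $\bar\Omega$ is linear in $\Omega$ and $f$ is log-concave. As $\nu>2$, $f$ is twice continuously differentiable, including across the boundary of its support, and it decays exponentially in $x$ with its derivatives. This justifies the differentiations and integrations by parts below.

Let $F(y)=\int f(x,y)\,dx$, and give $x$ the density $f(x,y)/F(y)$. Put $\psi_i=(\Omega^{-1})_{ii}+(\bar\Omega^{-1})_{ii}$. Then
$$\partial_{x_i}\log f=\nu\psi_i-\mu_i,\qquad-\partial^2_{x_i}\log f\le\nu\psi_i^2,$$
where $\mu_i=n\{S_{ii}+(\bar\Omega_0^{-1})_{ii}\}/2\le3nB/2$. Conditionally on $x_{-i}$, the information identity gives $\|\nu\psi_i-\mu_i\|_2\le\nu^{1/2}\|\psi_i\|_2$. Hence
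$$\|\psi_i\|_2\le\mu_i/(\nu-\nu^{1/2})\le C,\tag{A1}$$
uniformly in $x_{-i}$ and $y$.

The conditional density of $x_i$ is bounded by the integral of its absolute derivative, and so by $\nu^{1/2}\|\psi_i\|_2\le Cn^{1/2}$. Since conditioning reduces differential entropy,
$$\mathrm{Ent}(x)\ge\sum_i\mathrm{Ent}(x_i\mid x_{-i})\ge-a\log(Cn^{1/2}).$$
At $y=y_0$, concavity and integration by parts give
$$\log f(\Omega_0)\le\mathbb E\log f+\mathbb E\{(x_0-x)'\nabla_x\log f\}=\mathbb E\log f+a.$$
Because $\log F(y_0)=\mathrm{Ent}(x)+\mathbb E\log f$, we obtain $F(y_0)\ge f(\Omega_0)(Cn^{1/2})^{-a}$.

For $e=(i,j)$ and any $y$ in the box, (A1) gives
$$\partial_{y_e}^2\log F\ge\mathbb E(\partial_{y_e}^2\log f)\ge-4\nu\,\mathbb E(\psi_i\psi_j)\ge-Cn.$$
Average $\log F$ over the box one coordinate at a time. The linear Taylor terms vanish by symmetry, so the average is at least $\log F(y_0)-Ck$. Jensen's inequality yields $\int F\ge(2n^{-1/2})^ke^{-Ck}F(y_0)$. □

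*Proof of Lemma 2.* We add $\delta=1/n$ to the diagonal entries of $\bar\Omega$ one at a time, leaving the domain unchanged. At step $i$, fix all entries except $x=\Omega_{ii}$. The domain is empty or a half-line $x>q_0$. The determinant being modified is proportional to $x-q$ for some $q\le q_0$, and the step replaces this by $x-q+\delta$.

On $x>q_0+\delta$, the integrand changes by a factor of at most $2^{1/2}$. For the remaining interval,
$$\int_{q_0}^{q_0+\delta}\frac{dx}{(x-q)^{1/2}}\le\frac{2\delta}{(q_0-q+\delta)^{1/2}}\le4\int_{q_0+\delta}^{q_0+2\delta}\frac{dx}{(x-q+\delta)^{1/2}}.$$
The other factor, $\phi(x)=\Lambda(\Omega)|\Omega|^{-1/2}$, is an increasing function times $e^{-nS_{ii}x/2}$. Thus $\phi(x)\le e^{2B}\phi(x')$ whenever $q_0<x\le x'\le x+2\delta$. Each step therefore costs at most a constant factor. □

*Proof of Lemma 3.* (i) Let $I_H$ be the diagonal indicator matrix of $H$, and put $P=\Sigma_0-I_H/4\succeq\Sigma_0/2$. The eigenvalues of $P\Omega_0$ lie in $[1/2,1]$, and at most $|H|$ of them differ from one. From $\log|\Omega P|\le\mathrm{tr}(\Omega P)-a$,
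$$K\ge\mathrm{tr}\{\Omega(\Sigma_0-P)\}+\log|P\Omega_0|\ge\sum_{i\in H}(\Omega_{ii}/4-\log2)\ge\sum_{i\in H}\Omega_{ii}/8.$$
For the second assertion, integrate (14) along the segment from $\Omega_0$ to $\Omega$. Both $K$ and its gradient vanish at $\Omega_0$, and the diagonal entries outside $H$ remain at most 8.

(ii) Entries not touching $H$ are handled by (i) and the Cauchy–Schwarz inequality. For the rest, let $N$ be the set of indices involved, so that $|N|\le2q$. The matrix with entries $|\Omega_{ij}|$ is walk-summable and hence satisfies (1). The Cauchy–Schwarz inequality for its inner product gives
$$\sum_{i\in H,\,j\in N}|\Omega_{ij}|\le2\Big(\sum_{i\in H}\Omega_{ii}\Big)^{1/2}\Big(\sum_{j\in N}\Omega_{jj}\Big)^{1/2}\le2\{8K(16q+8K)\}^{1/2}.$$
The corresponding sum for $\Omega_0$ is at most $2(2qK)^{1/2}$.

(iii) By the degree bound, at most $|H|(1+\kappa^{-2})\le2K/\kappa^2$ true entries touch $H$. The second assertion follows from (ii). Every omitted edge not touching $H$ has $|\Delta_e|\ge\kappa$, so the first follows from (i).

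(iv) First, $-\log|\Omega|\le K+a+\log|\Sigma_0|\le K+Ca$.

Next, let $\alpha_i$ and $\beta_i$ be the ordered eigenvalues of the principal submatrices of $\bar\Omega$ and $\bar\Omega_0$ on $A\setminus H$. Any Schur complement of $\bar\Omega+I/n$ dominates $I/n$, so
$$-\log|\bar\Omega+I/n|\le|H|\log n-\sum_i\log(\alpha_i+1/n).$$
By (7), $\sum_i1/\beta_i\le Ba$. By the Hoffman–Wielandt inequality and (i), $\sum_i(\alpha_i-\beta_i)^2\le CK$. It remains to check that
$$-\log(\alpha_i+1/n)\le2/\beta_i+4(\alpha_i-\beta_i)^2\log^3n.$$
If $\alpha_i\ge\beta_i/2$, the first term on the right suffices. Otherwise, bound the left side by $\log n$. This is at most the first term when $\beta_i\le1/\log n$, and at most the second when $\beta_i>1/\log n$. □
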